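# Independent Noise and the Nonsmooth Complexity of Signum and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the nonsmooth complexity of sign momentum depends on whether the gradient noise is independent or merely unbiased. Consider Signum and exact Muon with bounded gradients computed from i.i.d. samples, and with a small random perturbation of the initial iterate and momentum. For every objective, the long-run alignment between the current noise and the current update is $O(\sqrt{1-\beta})$. The reason is that this alignment is a martingale difference when the recursion is run backward.

Suppose also that the noise variance is bounded below in every coordinate, or in every rank-one direction for Muon. A deterministic schedule with $1-\beta_t\propto\eta_t$ then finds a $(\delta,\epsilon)$-Goldstein point in $\tilde O(\delta^{-1}\epsilon^{-3})$ steps, provided the objective is bounded below and is a weakly convex function minus a Lipschitz convex one. On convex objectives with bounded sublevel sets, the last iterate has error $\tilde O(T^{-1/2})$. Both bounds hold with high probability and are polynomial in the dimension.

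These guarantees come with exponential separations. On a class of piecewise-linear problems in $\mathbb R^d$ that Signum solves in $O(d^6)$ steps, every constant stepsize and constant momentum $\beta\ge1/2$ needs more than $2^{d-2}$ steps in the worst case after any one of three changes: removing the noise, making it adapted but conditionally unbiased, or using a Nesterov or delayed sign.

**Keywords:** Signum, Muon, Lion, momentum, nonsmooth optimization, time reversal

## 1. Introduction

Signum (Bernstein et al., 2018) moves along the sign of an average of past gradients, and Muon (Jordan et al., 2024) moves along the polar factor of that average. Both can fail without smoothness. Karimireddy et al. (2019) gave convex counterexamples for sign descent, and Parshakova et al. (2026) carried them over to Muon. Lai et al. (2026) showed that every fixed momentum coefficient can fail from almost every initialization. When the momentum is coupled to a vanishing stepsize by $1-\beta_t=\tau\eta_t$, convergence returns under stability conditions (Xiao et al., 2023; Lai et al., 2026). Those theorems give no rate.

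The finite-time results we know of analyze a different update. They use error feedback (Karimireddy et al., 2019; Parshakova et al., 2026), a stochastic sign (Yu et al., 2026b), an extra gradient branch (Lai et al., 2026), or a perturbed or smoothed polar map with randomized queries (Jiang et al., 2026; Li and Tsuchiya, 2026). The obstacle for the exact update is that it is follow-the-leader, which can have linear regret (Jiang et al., 2026).

Our starting point is the stochastic shield of Yu et al. (2026a). It is an adapted unbiased oracle whose noise stays aligned with the sign that it helps to select. Its noise is of order $(1-\beta)^{-1}$ and is not i.i.d. Their Open Problem 13 asks which assumptions prevent this alignment. Their Open Problem 12 asks for a finite-time guarantee in the coupled regime, with i.i.d. samples as one of the models. Together they lead to the following question.

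*Can independent sampling give sign momentum an efficient nonsmooth guarantee that conditional unbiasedness cannot?*

We study the unconstrained recursion

$$m_{t+1}=\beta_tm_t+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta_t\,s(m_{t+1}).\tag{1}$$

For Signum, $x\in\mathbb R^d$, $s$ is the coordinatewise sign, $\|\cdot\|$ is the $\ell_\infty$ norm, and we put $r=d$ and $n=1$. For Muon, $x\in\mathbb R^{r\times n}$ with $r\le n$ and $d=rn$, $s$ is the polar factor from the compact SVD, and $\|\cdot\|$ is the operator norm. The dual norm $\|\cdot\|_*$ is the $\ell_1$ or nuclear norm. In both cases $\|s(m)\|\le1$, $\langle m,s(m)\rangle=\|m\|_*$, and $\|v\|_*\le r\|v\|$.

We measure stationarity by the Goldstein gap

$$G_\delta(x):=\min\Big\{\|v\|_*:\ v\in\operatorname{conv}\bigcup\nolimits_{\|y-x\|\le\delta}\partial f(y)\Big\},$$

where $\partial f$ is the Clarke subdifferential. It is at least as large as the gap used by Yu et al. (2026a). A $(\delta,\epsilon)$-Goldstein point is one with $G_\delta\le\epsilon$.

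The answer to the question is yes, and Table 1 lists the results.

**Table 1:** Results by oracle and update. All oracles are bounded, and upper bounds use a random initialization. "Floor" means a lower bound on the noise variance. DC is the class in Assumption 6, and PL means piecewise linear. Lower bounds are for coordinatewise signs and constant parameters, with $\beta\ge1/2$ in Theorem 12.

| Oracle | Update | Objective | Conclusion | Reference |
|---|---|---|---|---|
| i.i.d. | (1) | any | alignment $O(\sqrt{1-\beta})$ | Theorem 2 |
| adapted, floor | (1) | convex | alignment $\Omega(1)$ | Proposition 3 |
| i.i.d., floor | (1) | DC | $\tilde O(\delta^{-1}\epsilon^{-3})$ steps | Corollary 8 |
| i.i.d., floor | (1) | convex, bounded sublevel sets | error $\tilde O(T^{-1/2})$ | Theorem 9 |
| exact | (1) | PL | more than $2^{d-2}$ steps | Theorem 12(1) |
| adapted, floor | (1) | PL | more than $2^{d-2}$ steps | Theorem 12(2) |
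| i.i.d., floor | Nesterov, delayed, Lion with $\beta_1\ne\beta_2$ | PL | more than $2^{d-2}$ steps | Theorem 12(3) |

Throughout, $C$ and $c$ are positive universal constants unless stated otherwise. The schedules in our upper bounds are deterministic, with $\eta_t>0$ and $\alpha_t:=1-\beta_t\in(0,1/2]$. We write $s_t=s(m_t)$ and $S=\sum_{t<T}\eta_t$. The noise is $\zeta_t=g_t-\mathbb E[g_t\mid\mathcal F_t]$, where $\mathcal F_t$ is the history before $g_t$ is drawn.

## 2. Sign Alignment under Independent Sampling

Our first theorem uses neither an objective function nor a lower bound on the noise. It allows discrete and asymmetric noise, such as minibatches from a finite dataset.

**Assumption 1 (Independent sampling)** *We have $g_t=g(x_t,\xi_t)$ for a measurable map $g$ with $\|g\|\le K$ and i.i.d. samples $\xi_t$. With $\bar g(x)=\mathbb Eg(x,\xi)$,*

$$\mathbb E\exp\big(\theta\langle g(x,\xi)-\bar g(x),v\rangle\big)\le e^{\theta^2\nu^2/2}\qquad\text{for all }x,\ \theta\in\mathbb R,\ \|v\|\le1.$$

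*The pair $(x_0,m_0)$ is independent of the samples and uniform on a product of two $\|\cdot\|$-balls of radius $\rho>0$. The second ball lies in $\{\|m\|\le K\}$.*

Hoeffding's lemma always permits $\nu=rK$. The radius $\rho$ can be very small, because it enters only through

$$\Lambda:=\log\frac{eTK(S+\rho)}{p\rho^2},$$

where $p\in(0,1)$ is the failure probability.

**Theorem 2 (Sign alignment)** *Under Assumption 1, let $\phi_t$ be fixed measurable maps with $\|\phi_t\|\le1$. With probability at least $1-p$, for all $k\le T$,*

$$\sum_{t<k}\sqrt{\alpha_t}\,\langle\zeta_t,\phi_t(m_{t+1})\rangle\le\nu\sqrt d\,\Big(2\sum_{t<k}\alpha_t+\Lambda\Big).$$

*In particular, for constant $\beta$,*

$$\frac1T\sum_{t<T}\langle\zeta_t,s(m_{t+1})\rangle\le\nu\sqrt{d(1-\beta)}\,\Big(2+\frac{\Lambda}{(1-\beta)T}\Big).$$

Yu et al. (2026a) point out that these terms are not martingale differences, since $m_{t+1}$ depends on $g_t$. However, (1) is invertible. The pair $(x_t,m_{t+1})$ can be computed from the final state and the samples drawn *after* time $t$. If the final state were independent of the samples, the terms would be martingale differences in reverse time. Each step contracts volume by exactly $\beta_t^d$, which bounds the cost of changing to a measure with that independence.

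The volume calculation is the one used for leapfrog integrators (Neal, 2011). Comparing forward and backward path laws is the idea behind fluctuation theorems (Crooks, 1999), and bounding adaptive bias by a change of measure is in the spirit of Russo and Zou (2016).

The order in Theorem 2 is sharp. For Signum with $g_t$ uniform on $\{\pm1\}^d$, we have $\nu=\sqrt d$ and $(1-\beta)\langle g_t,s_{t+1}\rangle\ge\|m_{t+1}\|_1-\beta\|m_t\|_1$. By Khintchine's inequality, the long-run mean alignment is at least $cd\sqrt{1-\beta}$.

Uniform moment bounds cannot replace independence. The next construction uses the two-point reset of the stochastic shield, and keeps the noise bounded by letting a kink of the objective restore the momentum.

**Proposition 3 (Bounded shield)** *Fix $\eta>0$ and $\beta\in[0,1)$. Let $f(x)=(2\beta+\frac12)\max\{|x|-\eta/2,0\}$ on $\mathbb R$, and let $|x_0|<\eta/2$ and $|m_0|\le1-\beta$. There is a conditionally unbiased oracle with $|g_t|\le3$ and conditional variance at least $1/16$ for which $\mathbb E[\zeta_t\operatorname{sign}(m_{t+1})\mid\mathcal F_t]$ is at least $3/2$ at even times and zero at odd times.*

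The proofs are in Appendix A.

## 3. Coupled Momentum with Nondegenerate Noise

Small alignment does not give fast convergence by itself, since exact gradients have zero alignment. What we need is that the direction $s_t$ changes little from one step to the next. Nondegenerate noise provides this.

**Assumption 4 (Noise floor)** *There is $\lambda>0$ such that the following holds at every $x$. For Signum, $\operatorname{Var}(g_i(x,\xi))\ge\lambda^2$ for all $i$. For Muon, $\operatorname{Var}(a^\top g(x,\xi)b)\ge\lambda^2$ for all Euclidean unit vectors $a,b$.*

The covariance need not have full rank. For Signum, one random sign added to all coordinates is enough. Define

$$\kappa:=\frac{\nu\sqrt d\,K}{q\lambda^2},\qquad q:=\begin{cases}1&\text{for Signum},\\ n-r&\text{for Muon with }r<n,\\ 1/\lceil\log_2(2T)\rceil&\text{for Muon with }r=n.\end{cases}$$

**Theorem 5 (Stable directions)** *Under Assumptions 1 and 4, with probability at least $1-p$, for all $k\le T$,*

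$$\sum_{t<k}\sqrt{\alpha_t}\,\|s_{t+1}-s_t\|_*\le C\kappa\Big(\sum_{t<k}\alpha_t+\Lambda\Big).$$

For Signum with constant $\beta$, the long-run number of sign changes per step is thus $O(\kappa\sqrt{1-\beta})$. A sign can change only when its momentum coordinate is near zero. There the noise must correlate with a clipped copy of the new momentum, and Theorem 2 limits how often that can happen. Appendix B gives this argument and its spectral version. Devroye et al. (2013) bound leader changes under random-walk perturbations for a fixed loss sequence. Here the gradients react to all earlier signs through $x_t$.

**Assumption 6 (Objective)** *The function $f$ has finite infimum $f_\star$. There are $\mu\ge0$ and a convex $\psi$, all of whose subgradients satisfy $\|v\|\le L$, such that $f+\psi+\frac\mu2\|\cdot\|_2^2$ is convex. Also, $\bar g=\nabla f$ almost everywhere.*

Here $\|\cdot\|_2$ is the Euclidean or Frobenius norm. The structural condition covers convex, weakly convex, and smooth functions, and every continuous piecewise-linear function with finitely many pieces. For a coupled schedule $\alpha_t=\tau\eta_t$, let $\Delta$ be an almost sure upper bound on $f(x_0)-f_\star+\|m_0\|_*/\tau$, and put

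$$\Gamma:=(K+L)\kappa,\qquad Q:=\frac1\tau\Big(\sum_{t<T}\alpha_t^{3/2}+\sqrt{\alpha_0}\,\Lambda\Big).$$

**Theorem 7 (Goldstein guarantee)** *Suppose Assumptions 1, 4, and 6 hold, $\eta_t$ is nonincreasing, and $1-\beta_t=\tau\eta_t\le1/2$. For any $\delta\in[12\eta_0,S]$, with probability at least $1-p$, Signum and Muon satisfy*

$$\frac1S\sum_{t<T}\eta_tG_\delta(x_t)\le C\Big(1+\frac1{\tau\delta}\Big)\frac{\Delta+\Gamma Q+\mu r\sum_{t<T}\eta_t^2}{S}.$$

The bound is affine in $\log(1/p)$, so integrating the tail gives the same bound on $\min_{t<T}\mathbb E[G_\delta(x_t)]$ with $p=1/2$. This settles the i.i.d. case of Open Problem 12 of Yu et al. (2026a) under our assumptions.

**Corollary 8 (Iteration complexity)** *Under Assumptions 1, 4, and 6, let $0<\epsilon\le\Gamma$, $\tau=1/\delta$, and $\alpha_t\equiv c\min\{\epsilon^2/\Gamma^2,\ \epsilon/(\mu r\delta)\}$. With probability at least $1-p$, the average of $G_\delta(x_t)$ over $t<T$ is at most $\epsilon$ once*

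$$T\ge C\Big(\frac{\Delta}{\delta\epsilon}+\Lambda\Big)\Big(\frac{\Gamma^2}{\epsilon^2}+\frac{\mu r\delta}{\epsilon}\Big).$$

*The horizon-free choice $\alpha_t=\frac1{12}(t+1)^{-2/3}$ gives a weighted average gap of $\tilde O(T^{-1/3})$.*

The dependence $\delta^{-1}\epsilon^{-3}$ is that of the optimal method of Cutkosky et al. (2023), which randomizes every query point. Convex objectives admit a faster rate in function value.

**Theorem 9 (Convex last iterate)** *Suppose Assumptions 1, 4, and 6 hold with $f$ convex and $L=\mu=0$. Let $\tau=1/R$, and suppose that $\{f\le f_\star+2\Delta\}$ lies within distance $R$ of a minimizer $x_\star$. If $T\ge2$ and $\alpha_t=\tau\eta_t\equiv9\lceil\log_2T\rceil/T\le1/2$, then with probability at least $1-p$,*

$$f(x_T)-f_\star\le\frac\Delta T+C\,\Gamma R\,\Lambda\sqrt{\frac{\log T}{T}}.$$

The proofs are in Appendix C. They use the energy $f(x)+\|m\|_*/\tau$ from the asymptotic theory (Xiao et al., 2023; Lai et al., 2026). Theorem 5 controls its discretization error.

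**Remark 10 (Dimension dependence)** *For Signum with independent noise coordinates and $\lambda\asymp K$, we may take $\nu=K\sqrt d$, so $\kappa=O(d)$. Theorem 9 then gives $\Delta/T+\tilde O(KdR/\sqrt T)$. The second term has the order of the minimax rate for $\ell_\infty$-bounded gradients on a box of radius $R$ (Agarwal et al., 2012). For Muon with $n\ge2r$ and the isotropic scales $K\asymp\lambda\sqrt n$ and $\nu\asymp\lambda\sqrt r$, we get $\kappa=O(r)$. In both examples, $\Gamma$ has the order of the dual-norm gradient bound $r(K+L)$.*

**Remark 11 (General Lipschitz functions)** *Lipschitz continuity cannot replace the structural condition in Assumption 6. Let $f(u,y)=\max\{u+\chi(y),-1\}$, where $\chi$ is 3-Lipschitz, $\chi(-t\eta)=t\eta$ for integers $t$, and $\chi'=1$ within $\eta/4$ of these points. Add i.i.d. noise $\pm\frac12(1,1)$, and start with $x_0,m_0$ close enough to zero. Signum with constant stepsize $\eta$ then moves along $-(1,1)$ forever, $f(x_t)$ is constant, and $G_{1/8}(x_t)\ge1$.*

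## 4. Exact Gradients, Adapted Noise, and Modified Signs

The upper bounds use a noise floor, independence, and the exact form of (1). Each is needed for a polynomial bound. To vary the form of the update, fix $\omega\ge0$ and consider

$$m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad x_{t+1}=x_t-\eta\operatorname{sign}\big(\beta m_t+\omega(1-\beta)g_t\big).\tag{2}$$

Signum is $\omega=1$, the delayed sign $\operatorname{sign}(m_t)$ is $\omega=0$, and Nesterov momentum is $\omega=1+1/\beta$. Lion (Chen et al., 2023) without weight decay has $\beta=\beta_2$ and $\omega=\frac{\beta_2(1-\beta_1)}{\beta_1(1-\beta_2)}$, which equals one only when $\beta_1=\beta_2$.

**Theorem 12 (Exponential separations)** *For each $\omega\ge0$ there is $c_\omega>0$, bounded away from zero on compact subsets of $(0,1)\cup(1,\infty)$, with the following property. Let $d\ge3$, $\eta>0$, and $\beta\in[1/2,1)$, and choose one of these settings:*

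1. *$\omega=1$, with exact gradients.*
2. *$\omega=1$, with an adapted, conditionally unbiased oracle whose coordinates have conditional variance at least $(c_\omega/d)^2$.*
3. *$\omega\ne1$, with $g_t=\nabla f(x_t)+\lambda\xi_t\mathbf 1$ for i.i.d. uniform signs $\xi_t$ and some $\lambda\ge c_\omega/d$.*

*Then there are a piecewise-linear $f$ on $\mathbb R^d$ with the structure in Assumption 6 for $L=2$ and $\mu=0$, a point $\bar x$ with $f(\bar x)-f_\star\le1$, and an oracle of the chosen type with $\|g_t\|_\infty\le5$ and $\|\zeta_t\|_1\le1$, such that (2) almost surely satisfies*

$$G_{1/(6d)}(x_t)\ge\frac1{16}\qquad\text{for all }t\le2^{d-2}.$$

*With $\rho_0=c_\omega\min\{\eta,1-\beta\}/d$, this holds for every $\|x_0-\bar x\|_\infty\le\rho_0$ and almost every $\|m_0\|_\infty\le\rho_0$. If $\omega=0$, we also require $m_0$ to have positive entries.*

To compare with the upper bound, give these objectives the i.i.d. noise of item 3. Then $K=5$, $\nu\le1$, and $\lambda=\Omega(1/d)$, so $\Gamma=O(d^{5/2})$. By Corollary 8, one tuning of Signum reaches a gap below $1/16$ on each of them in $O(d^6)$ steps with probability $0.99$. The hidden constant depends only on $c_\omega$. Theorem 12 allows the same kind of random initialization.

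Item 2 shows that no analysis using only conditional means, conditional variance bounds, and boundedness can prove Theorem 7. Item 3 covers one of the remedies suggested in Open Problem 13 of Yu et al. (2026a). Delaying the sign makes the expected alignment exactly zero, yet it makes the worst-case complexity exponential.

The construction, given in Appendix D, has three parts. One coordinate traps its own momentum in a bounded interval, and every other coordinate copies the restoring force, so noise never accumulates. A clock built from $d-2$ nested triangular waves then hides the progress of the remaining coordinate. The clock uses the folding map familiar from depth separations (Telgarsky, 2016). Nested time scales also underlie lower bounds for fictitious play (Daskalakis and Pan, 2014; Abernethy et al., 2026).

## 5. What Remains Open

Theorem 12 uses constant parameters, nonconvex objectives, and coordinatewise signs. Its diagonal embedding into Muon does not satisfy the matrix version of Assumption 4.

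**Open Problem 13 (Wider separations)** *Do items 2 and 3 of Theorem 12 extend to convex objectives, to arbitrary deterministic schedules, or to Nesterov Muon with a noise floor in every rank-one direction?*

The backward argument uses independent samples and a random initial state.

**Open Problem 14 (Less randomness)** *Does Theorem 7 extend to random reshuffling? For which noise laws can the initial state be deterministic?*

## Appendix A. Proofs for Sign Alignment

**Proof of Theorem 2.** Fix $k\le T$ and condition on $\xi_0,\dots,\xi_{k-1}$. Step $t$ is the composition of

$$(x,m)\mapsto\big(x,\ \beta_tm+\alpha_tg(x,\xi_t)\big)\quad\text{and}\quad(x,m)\mapsto\big(x-\eta_ts(m),\ m\big).$$

Both maps are measurable bijections with measurable inverses. By Fubini's theorem, the first multiplies Lebesgue measure by $\beta_t^d$ and the second preserves it. No continuity of $g$ or $s$ is needed. The inverse step is

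$$x_t=x_{t+1}+\eta_ts(m_{t+1}),\qquad m_t=\beta_t^{-1}\big(m_{t+1}-\alpha_tg(x_t,\xi_t)\big).\tag{3}$$

Let $V$ be the volume of the unit ball, and let $\bar x$ be the center of the ball from which $x_0$ is drawn. Given the samples, $(x_k,m_k)$ has density at most $(\rho^dV)^{-2}\prod_{t<k}\beta_t^{-d}$. In particular, $x_k$ has a density. The pair always lies in

$$\mathcal Z=\{\|x-\bar x\|\le S+\rho\}\times\{\|m\|\le K\}.$$

Let $\mathbb P$ be the law of $(x_k,m_k,\xi_0,\dots,\xi_{k-1})$. Let $\mathbb P'$ be the law under which the samples are still i.i.d., while $(x_k,m_k)$ is uniform on $\mathcal Z$ and independent of them. Since $\log(1/\beta_t)\le\frac32\alpha_t$,

$$\frac{d\mathbb P}{d\mathbb P'}\le\Big(\frac{K(S+\rho)}{\rho^2}\Big)^d\exp\Big(\frac{3d}2\sum_{t<k}\alpha_t\Big).\tag{4}$$

Under either law, define the earlier states by (3) and put

$$X_t=\langle g(x_t,\xi_t)-\bar g(x_t),\ \phi_t(m_{t+1})\rangle.$$

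Under $\mathbb P$, this recovers the true trajectory. By (3), $(x_t,m_{t+1})$ is a function of $(x_k,m_k,\xi_{t+1},\dots,\xi_{k-1})$. Under $\mathbb P'$, the sample $\xi_t$ is independent of these variables, and $X_{t+1},\dots,X_{k-1}$ do not involve it. Integrating out $\xi_0$, then $\xi_1$, and so on, gives

$$\mathbb E'\exp\Big(\sum_{t<k}\frac{\sqrt{d\alpha_t}}{\nu}X_t\Big)\le\exp\Big(\frac d2\sum_{t<k}\alpha_t\Big).$$

By (4) and Markov's inequality, with $\mathbb P$-probability at least $1-p/T$,

$$\frac{\sqrt d}{\nu}\sum_{t<k}\sqrt{\alpha_t}X_t\le2d\sum_{t<k}\alpha_t+d\log\frac{K(S+\rho)}{\rho^2}+\log\frac Tp\le d\Big(2\sum_{t<k}\alpha_t+\Lambda\Big).$$

A union bound over $k$ finishes the proof. □

**Proof of Proposition 3.** Put $M_t=m_t/(1-\beta)$, so that $M_{t+1}=\beta M_t+g_t$. We show that $x_t=x_0$ and $|M_t|\le1$ at every even time.

At such a time $f'(x_t)=0$. Choose $g_t$ so that $M_{t+1}=\pm2$ with probabilities $\frac12\pm\frac{\beta M_t}4$. Then $g_t$ has mean zero, $|g_t|\le3$, and its variance is $4-\beta^2M_t^2\ge3$. Since $\operatorname{sign}(M_{t+1})=M_{t+1}/2$, the expected alignment is half of this variance.

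Write $M_{t+1}=2\sigma$. The next iterate is $x_0-\eta\sigma$, where the derivative is $-(2\beta+\frac12)\sigma$. Add symmetric noise $\pm\frac14$. Then $M_{t+2}=-\sigma/2\pm\frac14$ has sign $-\sigma$ for either noise value. The expected alignment is zero, $x_{t+2}=x_0$, and $|M_{t+2}|\le1$. □

## Appendix B. Proofs for Stable Directions

**Parameter relations.** Average $\operatorname{Var}\langle g,v\rangle\le\nu^2$ over sign vectors $v$, or over diagonal sign matrices for Muon. This gives $\nu^2\ge r\lambda^2$. The second moment of one row of $g$, or one entry for Signum, gives $K^2\ge n\lambda^2$. Since $q\le n$,

$$\kappa\ge r,\qquad\Gamma\ge r(K+L),\qquad\Gamma\ge\nu\sqrt d.\tag{5}$$

**Concentration.** We use standard sub-Gaussian facts (Vershynin, 2018, Chapters 2 and 4). A variable of sub-Gaussian norm $b$ has mean at most $Cb$, and it is $Cb$-sub-Gaussian after centering. The unit ball has a $\frac12$-net of at most $5^d$ points, and $\|z\|_*$ is at most twice the maximum of $\langle z,v\rangle$ over this net. Apply the martingale maximal inequality at each net point. For deterministic weights $w_t$, conditionally on $\mathcal F_a$,

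$$\max_{a\le k\le b}\Big\|\sum_{t=a}^{k-1}w_t\zeta_t\Big\|_*\ \text{ has sub-Gaussian norm at most }\ C\nu\sqrt d\,\Big(\sum_{t=a}^{b-1}w_t^2\Big)^{1/2}.\tag{6}$$

Since $\Lambda\ge1+\log(T/p)$, a union bound over a fixed number of events changes only $C$.

**Lemma 15 (Direction changes force alignment)** *Suppose $\|g\|\le K$ and Assumption 4 holds. There is a continuous map $\phi$ with $\|\phi\|\le1$ such that, for all $N$, $x$, and $\|v\|\le K$,*

$$\|s(N+v)-s(N)\|_*\le\frac{CK}{q\lambda^2}\,\mathbb E\big\langle g(x,\xi)-\bar g(x),\ \phi(N+g(x,\xi))\big\rangle+\frac{Cr}T.$$

**Proof.** Write $g=g(x,\xi)$.

*Signum.* Let $\phi(N)_i$ be $N_i/(2K)$ clipped to $[-1,1]$. Each covariance $\operatorname{Cov}(g_i,\phi(N+g)_i)$ is nonnegative because clipping is monotone. If $|N_i|>K$, coordinate $i$ contributes zero to the left side. Otherwise it contributes at most $2$, no clipping occurs, and its covariance is at least $\lambda^2/(2K)$. Summing over $i$ proves the claim.

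*Muon: two derivative bounds.* For $k\ge K$, define

$$\phi_k(M)=(MM^\top+k^2I)^{-1/2}M,$$

$$A_k(M)=k(MM^\top+k^2I)^{-1/2},\qquad B_k(M)=k^2(M^\top M+k^2I)^{-1}.$$

Jiang et al. (2026) use smoothed polar maps of this kind as updates. Here they are only test functions.

Put $z=k^2+u^2$, $U=(MM^\top+zI)^{-1}$, and $V=(M^\top M+zI)^{-1}$. Then $\phi_k(M)=\frac2\pi\int_0^\infty UM\,du$. Differentiating and using $I-M^\top UM=zV$ gives

$$\phi_k'(M)[W]=\frac2\pi\int_0^\infty\big(zUWV-(UM)W^\top(UM)\big)\,du.$$

We have $\|zV\|\le1$ and $\|UM\|_F^2\le\operatorname{tr}U$. Each term of the integrand therefore has nuclear norm at most $\|W\|\operatorname{tr}U$, and

$$\|\phi_k'(M)[W]\|_*\le\frac{2\|W\|}k\operatorname{tr}A_k(M).\tag{7}$$

For a lower bound, work in singular bases of $M$, with singular values $\sigma_j$. Set $\sigma_j=0$ for $j>r$ and $a_j=(\sigma_j^2+k^2)^{1/2}$. We use $|W_{ij}W_{ji}|\le\frac12(W_{ij}^2+W_{ji}^2)$ and the identity

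$$\frac2\pi\int_0^\infty\frac{h+u^2}{(a^2+u^2)(b^2+u^2)}\,du=\frac{h+ab}{ab(a+b)}.$$

They give

$$\langle W,\phi_k'(M)[W]\rangle\ge\sum_{i\le r,\,j\le n}\frac{k^2+a_ia_j-\sigma_i\sigma_j}{a_ia_j(a_i+a_j)}W_{ij}^2.$$

Since $a_i^2a_j^2-\sigma_i^2\sigma_j^2=k^2(a_i^2+a_j^2-k^2)$, each numerator is at least

$$\frac{k^2\big((a_i+a_j)^2-k^2\big)}{2a_ia_j}\ge\frac{k^2(a_i+a_j)}{2a_j}.$$

Hence

$$\langle W,\phi_k'(M)[W]\rangle\ge\sum_{i,j}\frac{k^2W_{ij}^2}{2a_ia_j^2}=\frac1{2k}\operatorname{tr}\big(A_k(M)WB_k(M)W^\top\big).\tag{8}$$

*Muon: the covariance.* If $\|M-N\|\le k$, then $MM^\top+k^2I\preceq3(NN^\top+k^2I)$. The same holds for the transposes, and with $M$ and $N$ exchanged. Operator monotonicity gives

$$3^{-1/2}A_k(N)\preceq A_k(M)\preceq3^{1/2}A_k(N),\qquad B_k(M)\succeq\tfrac13B_k(N).\tag{9}$$

Let $g'$ be an independent copy of $g$, and put $W=g-g'$. The segment from $N+g'$ to $N+g$ stays within distance $K$ of $N$. Integrating (8) along it and using (9),

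$$\begin{aligned}\mathcal C_k:=\mathbb E\langle g-\mathbb Eg,\phi_k(N+g)\rangle&=\tfrac12\mathbb E\langle W,\phi_k(N+g)-\phi_k(N+g')\rangle\\&\ge\frac ck\,\mathbb E\operatorname{tr}\big(A_k(N)WB_k(N)W^\top\big)\\&\ge\frac{c\lambda^2}k\operatorname{tr}A_k(N)\operatorname{tr}B_k(N).\end{aligned}\tag{10}$$

The last step applies Assumption 4 to the eigenvectors of $A_k(N)$ and $B_k(N)$.

*Muon: the direction change.* For $k=K$ we have $1-\sigma_i/a_i\le K/a_i$, so $\|s(M)-\phi_K(M)\|_*\le\operatorname{tr}A_K(M)$. Apply this at $N$ and $N+v$, and integrate (7) between them. By (9),

$$\|s(N+v)-s(N)\|_*\le(1+3\sqrt3)\operatorname{tr}A_K(N).\tag{11}$$

If $r<n$, then $\operatorname{tr}B_K(N)\ge n-r=q$. In that case (10) and (11) prove the lemma with $\phi=\phi_K$.

If $r=n$, let $J=\lceil\log_2(2T)\rceil$, $k_j=2^jK$, and $\phi=\frac1J\sum_{j=0}^{J-1}\phi_{k_j}$. Let $n_j$ count the singular values of $N$ that are at most $k_j$. Then

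$$\operatorname{tr}A_{k_j}(N)\operatorname{tr}B_{k_j}(N)\ge cn_j^2\ge cn_j,$$

so (10) gives $2^{-j}n_j\le CK\mathcal C_{k_j}/\lambda^2$. Grouping the singular values dyadically,

$$\operatorname{tr}A_K(N)\le\sum_{j<J}2^{1-j}n_j+r2^{1-J}\le\frac{CKJ}{\lambda^2}\cdot\frac1J\sum_{j<J}\mathcal C_{k_j}+\frac rT.$$

With (11) and $q=1/J$, this completes the proof. □

**Proof of Theorem 5.** Put $N_t=\beta_tm_t/\alpha_t$. Then $s_t=s(N_t)$ and $m_{t+1}/\alpha_t=N_t+g_t$. With $X_t=\langle\zeta_t,\phi(m_{t+1}/\alpha_t)\rangle$, Lemma 15 gives

$$\|s_{t+1}-s_t\|_*\le\frac{CK}{q\lambda^2}\mathbb E[X_t\mid\mathcal F_t]+\frac{Cr}T.$$

Theorem 2 bounds $\sum_{t<k}\sqrt{\alpha_t}X_t$. Since $|X_t|\le\|\zeta_t\|_*$, (6) shows that $Y_t=\mathbb E[X_t\mid\mathcal F_t]-X_t$ is conditionally $b$-sub-Gaussian with $b=C\nu\sqrt d$. Thus $\exp\sum_{t<k}(\sqrt{\alpha_t}Y_t/b-\alpha_t/2)$ is a supermartingale. By Ville's inequality, with probability at least $1-p$,

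$$\sum_{t<k}\sqrt{\alpha_t}Y_t\le b\Big(\frac12\sum_{t<k}\alpha_t+\log\frac1p\Big)\qquad\text{for all }k.$$

Add the two bounds. The terms $Cr/T$ contribute at most $Cr\le C\kappa\Lambda$ by (5). □

## Appendix C. Proofs for Coupled Momentum

The definition of $Q$ and monotonicity of the schedule give

$$\eta_0\le Q,\qquad\Lambda\sum_{t<T}\eta_t^2\le\frac{\sqrt{\alpha_0}\Lambda}{\tau}\cdot\frac{\sum_{t<T}\alpha_t^{3/2}}{\tau}\le Q^2.\tag{12}$$

Fix an $\mathcal F_t$-measurable sequence $v_t$ with $\|v_t\|\le1$. By (12) and the maximal inequality, with probability at least $1-p$,

$$\max_{a\le b\le T}\Big|\sum_{t=a}^{b-1}\eta_t\langle\zeta_t,v_t\rangle\Big|\le C\nu Q\le C\Gamma Q.\tag{13}$$

**Lemma 16 (Energy inequality)** *Suppose Assumptions 1, 4, and 6 hold, with $\alpha_t=\tau\eta_t$ nonincreasing. Put*

$$H_t=f(x_t)-f_\star+\|m_t\|_*/\tau,\qquad\mathcal E=C\Gamma Q+\frac{\mu r}2\sum_{t<T}\eta_t^2.$$

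*With probability at least $1-p$,*

$$H_b+\sum_{t=a}^{b-1}\eta_t\|m_t\|_*\le H_a+\mathcal E\qquad\text{for all }0\le a\le b\le T.$$

**Proof.** Each $x_t$ has a density, as shown in Appendix A. Almost surely, $f$ and $\psi$ are therefore differentiable at every iterate, and $\bar g(x_t)=\nabla f(x_t)$. Put $u_t=\nabla\psi(x_t)$ and $c_t=\langle\nabla f(x_t)+u_t,s_t\rangle$. Then $|c_t|\le r(K+L)\le\Gamma$.

We linearize $f+\psi$ at the new point $x_{t+1}$, as in anytime online-to-batch arguments (Cutkosky, 2019), and we linearize $\psi$ at the old point $x_t$. Since $\|s_{t+1}\|_2^2\le r$,

$$f(x_{t+1})-f(x_t)\le-\eta_tc_{t+1}+\eta_t\langle u_t,s_{t+1}\rangle+\tfrac{\mu r}2\eta_t^2.$$

Also,

$$\|m_{t+1}\|_*=\langle m_{t+1},s_{t+1}\rangle\le(1-\tau\eta_t)\|m_t\|_*+\tau\eta_t\langle g_t,s_{t+1}\rangle.$$

Combining the two inequalities,

$$H_{t+1}-H_t+\eta_t\|m_t\|_*\le\eta_t(c_t-c_{t+1})+\eta_t\langle\zeta_t,s_t\rangle+\eta_t\langle g_t+u_t,s_{t+1}-s_t\rangle+\tfrac{\mu r}2\eta_t^2.$$

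Sum over $a\le t<b$. Summation by parts bounds the first sum on the right by $2\eta_0\Gamma\le2\Gamma Q$. The second is covered by (13). The third is at most $(K+L)\sum_{t<T}\eta_t\|s_{t+1}-s_t\|_*$. Theorem 5 holds for every prefix, so summation by parts with the nonincreasing weights $\sqrt{\alpha_t}/\tau$ gives

$$\sum_{t<T}\eta_t\|s_{t+1}-s_t\|_*\le C\kappa Q.$$

This proves the lemma. □

**Proof of Theorem 7.** Give index $t$ the weight $\eta_t$. Split $\{0,\dots,T-1\}$ greedily into consecutive blocks $I_1,I_2,\dots$ of weight at least $\delta/12$, and merge any remainder into the last block. Every block has weight at most $\delta/4$, so there are at least four blocks. Let $Z_j$ be the maximum of $\|\sum\eta_t\zeta_t\|_*$ over initial segments of $I_j$.

Consider three consecutive blocks $I=I_{j-1}\cup I_j\cup I_{j+1}$. Choose $a\in I_{j-1}$ and $b\in I_{j+1}$ to minimize $\|m_t\|_*$ within their blocks. The momentum recursion gives

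$$\sum_{t=a}^{b-1}\eta_t\nabla f(x_t)=\frac{m_b-m_a}\tau+\sum_{t=a}^{b-1}\eta_tm_t-\sum_{t=a}^{b-1}\eta_t\zeta_t.$$

The weights on the left sum to at least $\delta/12$. All iterates indexed by $I$ lie within $\delta$ of each other, so the normalized left side belongs to the Goldstein hull of each of them. Therefore

$$\sum_{t\in I}\eta_tG_\delta(x_t)\le9\Big(1+\frac{12}{\tau\delta}\Big)\sum_{t\in I}\eta_t\|m_t\|_*+18(Z_{j-1}+Z_j+Z_{j+1}).$$

Every block belongs to at least one and at most three such triples. Summing and applying Lemma 16,

$$\sum_{t<T}\eta_tG_\delta(x_t)\le C\Big(1+\frac1{\tau\delta}\Big)(\Delta+\mathcal E)+C\sum_jZ_j.$$

It remains to bound the last sum. Let $\sigma_j^2=\sum_{t\in I_j}\eta_t^2$. Apply (6) to each block, and then apply martingale concentration across blocks. With probability at least $1-p$,

$$\sum_jZ_j\le C\nu\sqrt d\,\Big(\sum_j\sigma_j+\Big(\Lambda\sum_{t<T}\eta_t^2\Big)^{1/2}\Big).$$

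We have $\sigma_1\le Q$. For $j\ge2$, monotonicity gives

$$\sigma_j\le\frac{\sqrt\delta}2\max_{t\in I_j}\sqrt{\eta_t}\le\frac6{\sqrt\delta}\sum_{t\in I_{j-1}}\eta_t^{3/2}.$$

Hence $\sum_j\sigma_j\le Q+6Q/\sqrt{\tau\delta}$. By (5) and (12), $\sum_jZ_j\le C(1+\frac1{\tau\delta})\Gamma Q$. Divide by $S$. □

**Proof of Corollary 8.** For $\tau=1/\delta$ and constant $\alpha$, the bound in Theorem 7 is

$$C\Big(\frac{\Delta}{\delta\alpha T}+\Gamma\sqrt\alpha\Big(1+\frac\Lambda{\alpha T}\Big)+\mu r\delta\alpha\Big).$$

The stated choices make this at most $\epsilon$ and ensure $12\eta_0\le\delta\le S$. For the horizon-free schedule, $S\asymp\delta T^{1/3}$, $Q=O(\delta\Lambda)$, and $\sum_t\eta_t^2=O(\delta^2)$. □

**Proof of Theorem 9.** Write $\alpha$ and $\eta=R\alpha$ for the constant parameters. Work on the events of Lemma 16 and of (13) with

$$v_t=R^{-1}(x_t-x_\star)\mathbf 1\{\|x_t-x_\star\|\le R\}.$$

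Enlarge $\mathcal E=C\Gamma Q$ so that it also bounds (13). If $\mathcal E\ge\Delta$, then $H_T\le2\mathcal E$. Otherwise $H_t\le2\Delta$, and hence $\|x_t-x_\star\|\le R$, for every $t\le T$.

In the second case, let $V_t=\langle m_t,x_t-x_\star\rangle$, so that $|V_t|\le R\|m_t\|_*\le H_t$. The recursion gives

$$V_{t+1}=(1-\alpha)V_t+\alpha\langle g_t,x_t-x_\star\rangle-\eta\|m_{t+1}\|_*.$$

By convexity,

$$\alpha H_t\le V_{t+1}-V_t+2\eta\|m_t\|_*+\eta\|m_{t+1}\|_*-\eta\langle\zeta_t,v_t\rangle.$$

Sum this inequality, and use $\eta\|m_b\|_*\le H_b$ and Lemma 16:

$$\alpha\sum_{t=a}^{b-1}H_t\le H_a+3\Big(H_b+\sum_{t=a}^{b-1}\eta\|m_t\|_*\Big)+\mathcal E\le4(H_a+\mathcal E).$$

Lemma 16 also gives $H_t\ge H_b-\mathcal E$ for $t\le b$. Thus $\alpha(b-a)\ge8$ implies $H_b\le\frac12H_a+\frac32\mathcal E$. Since $\lceil8/\alpha\rceil\le9/\alpha$, the horizon splits into $\lceil\log_2T\rceil$ such intervals.

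In both cases $H_T\le\Delta/T+3\mathcal E$. Finally, $Q=R\sqrt\alpha(\alpha T+\Lambda)\le CR\Lambda\sqrt{\log T/T}$. □

## Appendix D. Proofs for the Exponential Separations

In this appendix, $c$ and $C$ may depend on $\omega$, but not on $d$, $\eta$, or $\beta\in[1/2,1)$. All choices are uniform on compact subsets of $(0,1)\cup(1,\infty)$.

Put $k=d-2$ and write $x=(u,y,w)\in\mathbb R\times\mathbb R^k\times\mathbb R$. For integers $0\le t\le2^k$, define the clock

$$y_k(t)=2^{k-1}-t,\qquad y_{j-1}(t)=|y_j(t)|-2^{j-2}\quad(2\le j\le k).$$

By induction, $y_j$ is a unit-speed triangular wave between $\pm2^{j-1}$. It starts at its maximum and turns at multiples of $2^j$. For integers $|i|\le2$, put $X_{t,i}=(-t,y(t),i)$.

**Lemma 17 (Interpolation along the clock)** *Let $P_{t,i}$ be any vectors with $\|P_{t,i}\|_1\le1/4$ and $u$-coordinate at least $1/16$. There is a piecewise-linear $f\ge-1$ with the structure in Assumption 6 for $L=2$ and $\mu=0$, such that $f(\eta X_{t,i})=0$ and $\|\nabla f\|_\infty\le17/4$. Whenever $\|x-\eta X_{t,i}\|_\infty\le\min\{\eta,1\}/(10d)$,*

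$$\nabla f(x)=P_{t,i},\qquad G_{1/(6d)}(x)\ge1/16.$$

**Proof.** Define the affine functions

$$\ell_{t,i}(u,y,w)=\sum_{j=2}^k\operatorname{sign}(y_j(t))\,y_j+y_1(t)y_1-\tfrac12y_1(t)^2+iw-\tfrac12i^2.$$

Fix $(t,i)$ and $(t',i')$, and let $e_j=|y_j(t)-y_j(t')|$. For real $a,b$,

$$|a|-a\operatorname{sign}(b)\ge|a-b|-\big||a|-|b|\big|.$$

With $a=y_j(t')$ and $b=y_j(t)$, the right side equals $e_j-e_{j-1}$. Since $e_1\le e_k=|t-t'|$ and all these quantities are integers,

$$\begin{aligned}\ell_{t',i'}(X_{t',i'})-\ell_{t,i}(X_{t',i'})&\ge e_k-e_1+\tfrac12e_1^2+\tfrac12(i-i')^2\\&\ge\tfrac12\big(|t-t'|+|i-i'|\big)\ge\tfrac12\|X_{t,i}-X_{t',i'}\|_\infty.\end{aligned}$$

Set

$$\Psi=\max_{t,i}\ell_{t,i},\qquad F=\max_{t,i}\big(\ell_{t,i}+\langle P_{t,i},\cdot-X_{t,i}\rangle\big).$$

At $X_{t,i}$, the piece indexed by $(t,i)$ attains both maxima with a margin of at least $1/4$. Every slope has $\ell_1$ norm at most $d+1/4$, so this piece remains the unique maximizer within distance $1/(10d)$.

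Define

$$f(x)=\max\{\eta(F-\Psi)(x/\eta),\,-1\},\qquad\psi(x)=\eta\Psi(x/\eta).$$

Then $f+\psi=\max\{\eta F(\cdot/\eta),\psi-1\}$ is convex, and the slopes of $\psi$ have $\ell_\infty$ norm at most $2$. The slopes of $f$ have $\ell_\infty$ norm at most $17/4$ and $\ell_1$ norm at most $3d$.

Near any $x$ as in the statement, $f=\langle P_{t,i},\cdot-\eta X_{t,i}\rangle$, and $|f(x)|\le1/100$. Hence $f>-1$ on a neighborhood of the ball of radius $1/(6d)$ around $x$. Since $\Psi$ does not depend on $u$, every subgradient of $f$ in that ball has $u$-coordinate at least $1/16$. □

We next control single coordinates. After rescaling, one coordinate of (2) follows

$$M_{t+1}=\beta M_t+g_t,\qquad D_t=\beta M_t+\omega g_t,\qquad w_{t+1}=w_t-\operatorname{sign}(D_t).\tag{14}$$

Note that $D_t=(1-\omega)\beta M_t+\omega M_{t+1}$.

**Lemma 18 (Steering)** *Let $v_t\in\{\pm1\}$ satisfy $v_{2i}=v_{2i+1}$. There are deterministic inputs with $|g_t|\le C$ such that (14), started from $M_0=0$, has $v_tD_t\ge1$ for all $t$. If $\omega=0$, this holds for all $t\ge1$.*

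**Proof.** It suffices to specify a bounded sequence $M_t$. If $\omega=0$, take $M_t=2v_t$ for $t\ge1$. If $0<\omega<1$, take $M_{2i}=0$ and $M_{2i+1}=2v_{2i}/(\omega(1-\omega))$. If $\omega\ge1$, take $M_{t+1}=((\omega-1)\beta M_t+v_t)/\omega$, which gives $D_t=v_t$ and $|M_t|\le1$. □

**Lemma 19 (Momentum trap)** *In each setting of Theorem 12, there are deterministic numbers $h_t(i)$, a constant $c\le1/4$, and scalar noise $z_t$ with the following property. Run (14) with $g_t=h_t(w_t)+z_t$, from $w_0=0$ and almost any $|M_0|\le c$. Almost surely, for all $t$ and $|i|\le2$,*

$$|w_t|\le2,\qquad|h_t(i)|,\ |z_t|,\ |D_t|\le1/4.$$

*In setting 1, $z_t=0$. In setting 2, $z_t$ has conditional mean zero and conditional variance at least $c^2$. In setting 3, $z_t=c\xi_t$.*

**Proof.** Multiplying $M$, $h$, and $z$ by a positive constant leaves $w_t$ unchanged. It therefore suffices to prove the bounds with $C$ in place of $1/4$.

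In setting 1, use Lemma 18 with signs $+,+,-,-,\dots$ and take $|M_0|\le1/2$. In setting 2, use the construction of Proposition 3, with $h_t(i)=(2\beta+\frac12)i$.

In setting 3, we use cycles of four steps, indexed by $j=0,1,2,3$. Each cycle starts at $w_0=0$, and we write $\sigma=\operatorname{sign}(D_0)$. Given the noise and the earlier signs, this $D_0$ is an affine function of the run's initial momentum with nonzero slope. After excluding countably many initial values, $\sigma$ is always $\pm1$.

For $\omega>0$, put $a=(\omega-1)\beta/\omega\ne0$ and $b=a-|a|/2$. Then $b<a$ and $ab>0$. Choose nominal momentum values $\hat M_j$ as follows, with $\hat D_j=(1-\omega)\beta\hat M_j+\omega\hat M_{j+1}$.

| Case | $\hat M_0,\dots,\hat M_4$ | $\hat D_1,\hat D_2,\hat D_3$ | $w_0,\dots,w_4$ |
|---|---|---|---|
| $\omega\notin\{0,1\}$ | $0,\ 0,\ \sigma,\ b\sigma,\ 0$ | $\omega\sigma,\ \omega(b-a)\sigma,\ -\omega ab\sigma$ | $0,\ -\sigma,\ -2\sigma,\ -\sigma,\ 0$ |
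| $\omega=0$ | $0,\ 1,\ -1,\ -\sigma,\ 0$ | $\beta,\ -\beta,\ -\beta\sigma$ | $0,\ -\sigma,\ -\sigma-1,\ -\sigma,\ 0$ |

At step $j$, let the mean input be $\hat M_{j+1}-\beta\hat M_j$, with an additional term $-4c\sigma$ when $j=3$. At $j=0$ this does not depend on $\sigma$. At each later step the position determines $\sigma$. The mean input therefore has the form $h_t(w_t)$, where we set $h_t=0$ at unused positions.

Assume that $|M_0|\le(8+\omega)c$ at the start of a cycle. As long as the positions follow the table,

$$|D_j-\hat D_j|\le(11+6\omega)c\qquad(j=1,2,3).$$

The values $|\hat D_j|$ are bounded above and away from zero, uniformly in $\beta\in[1/2,1)$. For small $c$, the signs of $D_j$ and $\hat D_j$ thus agree, and the positions follow the table for the whole cycle.

It remains to restore the bound on the momentum. In both cases $D_0=\beta M_0+\omega z_0$, so $\sigma\beta M_0\ge-\omega c$. Moreover,

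$$\sigma M_4=\beta^4\sigma M_0+\sigma\sum_{j=0}^3\beta^{3-j}z_j-4c\ \in\ \big[-(8+\omega)c,\ |M_0|\big].$$

The assumption therefore holds at the start of the next cycle. □

**Proof of Theorem 12.** For each clock coordinate $j$, apply Lemma 18 to $v_t=y_j(t)-y_j(t+1)$, extended past the horizon by any paired signs. The pairing condition holds because the clock turns only at even times. Collect the resulting inputs into $E_t\in\mathbb R^k$. Choose $C_0\ge1$ with $\|E_t\|_\infty\le C_0$, and with $C_0\ge1/\omega$ if $\omega>0$.

Take $h_t$ and $z_t$ from Lemma 19. Put $\gamma=1/(8d(C_0+1))$ and

$$P_{t,i}=(\tfrac18,0,0)+\gamma\,(0,E_t,0)+\gamma h_t(i)\mathbf 1,\qquad\zeta_t=\gamma z_t\mathbf 1.$$

These vectors satisfy the hypotheses of Lemma 17. Let $f$ be the resulting function, let $\bar x=\eta X_{0,0}$, and use $g_t=\nabla f(x_t)+\zeta_t$. At nondifferentiable points use a fixed subgradient selection. In setting 2, use symmetric two-point noise of the required variance after the horizon. The oracle has the stated type and bounds.

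Measure momentum in units of $\gamma(1-\beta)$. For small $c_\omega$, the initial momentum $\tilde M$ has $\|\tilde M\|_\infty\le c\le1/4$, with $c$ as in Lemma 19. The offset $x_0-\bar x$ is within the radius of Lemma 17. We claim that

$$x_t=\eta X_{t,w_t}+(x_0-\bar x)\qquad(0\le t\le2^k),\tag{15}$$

where $w_t$ is the trap process started from momentum $\tilde M_w$.

Suppose (15) holds through time $t<2^k$. The gradients so far are the prescribed vectors, so the last coordinate follows the trap. By linearity, the argument of the sign in any other coordinate $j$ is

$$D_t+\beta^{t+1}(\tilde M_j-\tilde M_w)+D_t^{(j)}.$$

Here $D_t$ belongs to the trap, and $D_t^{(j)}$ is the response to that coordinate's remaining input from zero momentum. The first two terms have total magnitude at most $3/4$.

For a clock coordinate, $D_t^{(j)}$ has the planned sign and magnitude at least $1$. For $u$, the remaining input is the constant $d(C_0+1)$, so $D_t^{(u)}\ge1$. The only exception to these two statements is $t=0$ with $\omega=0$. In that case $m_0$ has positive entries, so every coordinate first moves down, as planned.

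This proves (15). Lemma 17 now gives $G_{1/(6d)}(x_t)\ge1/16$ for all $t\le2^{d-2}$. □
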